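\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\DeclareMathOperator{\sgn}{sign}

\title{Transparency and Lobbying: A Short Proof with One Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Why does a politician's concern for reputation draw more information from a lobbyist whose bias is known, yet sometimes less from one whose bias is hidden? I give a short proof of this result of Li (2025), in his model with two states and two actions and under his selection of equilibria in which an informed politician acts correctly. The proof solves for the belief at which an uninformed politician switches actions. One monotone equation determines this cutoff for both types of lobbyist, whether or not the bias is known, and a stronger reputation concern pushes the cutoff away from one half. The same method proves Li's other three propositions, which compare transparency designs.
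\end{abstract}

\begin{quotation}
\textit{``A wise man, therefore, proportions his belief to the evidence.''}
\end{quotation}
\begin{flushright}
David Hume, \textit{1748}
\end{flushright}

\section{Introduction}\label{I}

A politician who wants to look well informed has a reason not to do what a lobbyist asks. \citet{li} shows that this motive can serve the public once the lobbyist chooses how much to reveal. In his model, a lobbyist (he) commits to an experiment about a binary state, and a politician (she) picks one of two actions. A high-ability politician knows the state and, in the equilibria considered, acts on it. A low-ability politician learns only from the lobbyist. The public sees the action and whether it was correct, and the politician cares about the ability that the public attributes to her.

Li's main result has two halves. If the public knows which action the lobbyist favors, a stronger reputation concern raises both the information he supplies and the public's welfare. If the public does not know, and the probability of each bias lies in a stated range, a stronger reputation concern lowers both. These are his Propositions 1 and 3.

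Li's proof proceeds by cases. It first excludes randomization by the politician and classifies her possible responses to recommendations. It then derives four equations, one for each type of lobbyist with the bias known or unknown, settles when each has an admissible solution, and differentiates the solutions. This article proves the full result from one equation, with no differentiation and no separate treatment of randomization. I take as the unknown the politician's \emph{cutoff}, the belief at which she switches actions, rather than the lobbyist's experiment. The cutoff exists whether or not the lobbyist's obedience constraint binds, and lobbyists whom the public cannot tell apart face the same one. A known bias is then the special case in which the public's probability $\beta$ of a bias toward action $a$ equals $0$ or $1$.

The idea is as follows. Let $\mu_0<1/2$ be the prior probability that $a$ is correct. Without a reputation concern, the cutoff is $1/2$. Optimal persuasion then leads the low-ability politician to take $a$ wrongly with conditional probability $\beta\mu_0/(1-\mu_0)$, and to take the other action $b$ wrongly with conditional probability $1-\beta$. Being right is more impressive in the state where she errs more often. Reputation therefore favors $b$, and raises the cutoff, exactly when $\beta>1-\mu_0$. More weight on reputation moves the cutoff further in the same direction. When the bias is known, this direction is always against the lobbyist who is present. When it is hidden, the cutoff can move in favor of the only type who supplies information.

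The same equation shows that Li's range of biases is exact up to one endpoint. With one change to the reputational payoff, it also gives his three comparisons of transparency designs. Propositions \ref{p1}--\ref{p5} below correspond to his Propositions 1--5.\footnote{References to Li's numbering and notation are to arXiv:2204.08876, in the version dated January 2, 2024.}

Section \ref{M} sets out the model. Section \ref{B} derives the cutoff equation and the first half of the main result, and Section \ref{P} derives the second half. Section \ref{C} hides decision consequences. Section \ref{D} compares the two proofs, and Section \ref{E} concludes. Appendix \ref{App} contains the proofs, which use no result from elsewhere.\bigskip

\noindent\textbf{Literature Review.} The model and the five propositions, apart from small sharpenings in Propositions \ref{p3} and \ref{p5}, are due to \citet{li}, whose proof is the only earlier one I know. Several ingredients of my argument are also his. He notes that the politician's payoff difference is monotone in her posterior, he perturbs an experiment to break her indifference, he evaluates his equations at $\mu_0$ and $1/2$, and he uses the indifference condition to sign the effect of the reputation concern. What is new here is the reduction of all his cases to one fixed point, and the shorter comparisons that this allows.

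The optimal experiment against a given cutoff is the one in the prosecutor example of \citet{kg}. They break the receiver's ties in the sender's favor. \citet{lrs} study in general when the sender's equilibrium payoff is independent of tie-breaking. Lemma \ref{l1} includes an elementary instance of that independence, which I prove directly.

The economic background is the literature on decision-makers who signal ability. \citet{levy} shows that they may act against the available information, and \citet{prat} and \citet{fv} study how the visibility of actions and consequences changes their behavior. \citet{zerbini} studies how lobbying transparency helps voters hold politicians to account.

\section{Baseline Model}\label{M}

The model and the solution concept are those of \citet{li}. The state is $\omega\in\{A,B\}$, with $\mu_0=\mathbf P(\omega=A)\in(0,1/2)$. Action $a$ is correct in $A$, and action $b$ is correct in $B$. With probability $\alpha\in(0,1)$ the lobbyist is ``lobbyist A,'' who maximizes the probability of $a$. Otherwise he is ``lobbyist B,'' who maximizes the probability of $b$. The politician has high ability with probability $\tau\in(0,1)$, and only she knows her ability. The state, the bias, and the ability are independent.

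Before the state is drawn, the lobbyist commits to an experiment $\sigma$, which sends a recommendation $s\in\{\tilde a,\tilde b\}$ with probability $\sigma(s|\omega)$. The politician sees $\sigma$ and $s$, and also $\omega$ if she has high ability. She then acts, possibly at random. She earns $1$ for a correct action, plus $\theta>0$ times her \emph{reputation}, the public's posterior probability that she has high ability. The public's \emph{welfare} is the probability of a correct action.

The public never sees $\sigma$ or $s$. In the baseline model it sees the action, its consequence (whether it was correct), and the lobbyist's preference. Later sections hide one or both of the last two. Let $\beta$ be the probability that the public assigns to lobbyist A before the politician acts. If the preference is hidden, $\beta=\alpha$. If it is known, the game splits into one game with lobbyist A and $\beta=1$, and another with lobbyist B and $\beta=0$.

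An equilibrium is a perfect Bayesian equilibrium that satisfies Li's two restrictions. The high-ability politician always takes the correct action, and an action seen to be incorrect earns reputation zero, even off the path.

Experiments are compared in the order of \citet{blackwell}: $\sigma\geq\sigma'$ if $\sigma'$ is a garbling of $\sigma$. Experiments with the same distribution of posteriors are identified. An equilibrium experiment is \emph{essentially uninformative} if an uninformative one would produce the same joint distribution of state and action. As in Li's comparisons, such an experiment is treated as uninformative.

\section{Basic Results}\label{B}

This section solves the lobbyist's problem for a given cutoff, and then finds the cutoff that is consistent with the public's inferences. Both steps allow any $\beta\in[0,1]$.

The low-ability politician \emph{uses cutoff $m$} if she takes $a$ whenever her posterior on $A$ exceeds $m$, and $b$ whenever it is below $m$. Her behavior at $m$ is unrestricted and may depend on $\sigma$ and $s$. The likelihood ratio that moves the prior to $m$ is
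\[
\ell(m)=\frac{m(1-\mu_0)}{(1-m)\mu_0}\in[0,\infty].
\]
For $m\in[0,1]$, define the continuous functions
\begin{equation}\label{pq}
p(m)=\min\{1,1/\ell(m)\},\qquad q(m)=\min\{1,\ell(m)\}.
\end{equation}
Thus $p$ equals $1$ up to $\mu_0$ and then strictly decreases, while $q$ strictly increases up to $\mu_0$ and then equals $1$. Define experiments $\pi_m$ and $\rho_m$ by
\[
\pi_m(\tilde a|A)=1,\quad \pi_m(\tilde a|B)=p(m);\qquad
\rho_m(\tilde b|B)=1,\quad \rho_m(\tilde b|A)=q(m).
\]
If $m>\mu_0$, then $\pi_m$ splits the prior into $0$ and $m$, and $\rho_m$ is uninformative. If $m<\mu_0$, then $\rho_m$ splits the prior into $m$ and $1$, and $\pi_m$ is uninformative. At $m=\mu_0$ both are uninformative.

\begin{lem}\label{l1}
Let the low-ability politician use a cutoff $m\in(0,1)$.
\begin{enumerate}[(i)]
\item Under any optimal experiment of lobbyist A, she never errs in $A$ and errs with probability $p(m)$ in $B$. The experiment is $\pi_m$ if $m\geq\mu_0$, and is essentially uninformative otherwise.
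\item Under any optimal experiment of lobbyist B, she never errs in $B$ and errs with probability $q(m)$ in $A$. The experiment is $\rho_m$ if $m\leq\mu_0$, and is essentially uninformative otherwise.
\item If she follows the recommendation when indifferent, then $\pi_m$ and $\rho_m$ are optimal.
\end{enumerate}
\end{lem}

The lemma turns every comparison into a comparison of cutoffs. Welfare is $1-(1-\tau)(1-\mu_0)p(m)$ with lobbyist A and $1-(1-\tau)\mu_0q(m)$ with lobbyist B. Moreover, raising $p$ amounts to replacing $\tilde b$ by $\tilde a$ at random. This is a garbling, and it cannot be undone because it lowers the highest posterior. The same reasoning applies to $q$. Hence:
\begin{equation}\label{order}
\begin{gathered}
\text{informativeness and welfare strictly decrease}\\
\text{in $p(m)$ with lobbyist A, and in $q(m)$ with lobbyist B.}
\end{gathered}
\end{equation}

Now consider the public's inference. If the low-ability politician errs with probability $e$ in some state, the correct action in that state earns reputation
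\[
R(e)=\frac{\tau}{\tau+(1-\tau)(1-e)},
\]
which is positive, continuous, and strictly increasing on $[0,1]$. By Lemma \ref{l1}, the public expects $e=\beta p(m)$ in $B$ and $e=(1-\beta)q(m)$ in $A$. At posterior $m$, the expected reputation from $b$ therefore exceeds that from $a$ by
\[
\Delta(m,\beta)=(1-m)\,R\bigl(\beta p(m)\bigr)-m\,R\bigl((1-\beta)q(m)\bigr).
\]
The politician is indifferent at $m$ when
\begin{equation}\label{cut}
\text{(The cutoff equation)}\qquad 2m-1=\theta\,\Delta(m,\beta).
\end{equation}

\begin{lem}\label{l2}
Let decision consequences be transparent, $\theta>0$, and $\beta\in[0,1]$.
\begin{enumerate}[(i)]
\item Equation \eqref{cut} has a unique solution $m=m(\theta,\beta)$, and it lies in $(0,1)$. An equilibrium exists. In every equilibrium the cutoff is $m$, lobbyist A (if present) uses $\pi_m$, and lobbyist B (if present) uses $\rho_m$. For every $z\in[0,1]$,
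\begin{equation}\label{test}
\sgn\bigl[m(\theta,\beta)-z\bigr]=\sgn\bigl[\theta\Delta(z,\beta)-(2z-1)\bigr].
\end{equation}
\item The cutoff strictly increases in $\beta$.
\item If $\beta>1-\mu_0$, the cutoff is above $1/2$ and strictly increases in $\theta$. If $\beta<1-\mu_0$, it is below $1/2$ and strictly decreases in $\theta$. If $\beta=1-\mu_0$, it equals $1/2$.
\end{enumerate}
\end{lem}

Part (iii) contains both halves of the main result. The first half is the case $\beta\in\{0,1\}$. Write $\pi^*$ and $\rho^*$ for the equilibrium experiments of lobbyists A and B in the baseline model.

\begin{prop}\label{p1}
Let the lobbyist's preference and decision consequences be transparent. Then $\pi^*$ and $\rho^*$ are unique, and:
\begin{enumerate}[(i)]
\item $\pi^*$ induces a posterior above $1/2$ after $\tilde a$, and its informativeness strictly increases in $\theta$.
\item $\rho^*$ is informative if and only if $\theta[\mu_0-(1-\mu_0)\tau]>1-2\mu_0$. Its informativeness weakly increases in $\theta$, and strictly increases wherever this condition holds.
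\item Welfare strictly increases in $\theta$.
\end{enumerate}
\end{prop}

The cutoff rises against lobbyist A and falls against lobbyist B, so each must meet a stricter standard. Lobbyist B starts with the prior on his side, and he has to supply information only once the cutoff has fallen below $\mu_0$.

\section{Nontransparency of the Lobbyist's Preference}\label{P}

This section hides the lobbyist's preference and keeps consequences transparent. Lemma \ref{l2} applies with $\beta=\alpha$, so the equilibrium experiments are unique. They are $\pi^{**}=\pi_m$ and $\rho^{**}=\rho_m$, where $m=m(\theta,\alpha)$. Lobbyist A supplies information exactly when $m>\mu_0$, and lobbyist B exactly when $m<\mu_0$. By \eqref{test}, which case occurs is decided by comparing $2\mu_0-1$ with $\theta$ times
\begin{equation}\label{prior}
\Delta(\mu_0,\alpha)=(1-\mu_0)R(\alpha)-\mu_0R(1-\alpha).
\end{equation}
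This recovers the three cases of Li's Lemma 3.

\begin{prop}\label{p2}
Let decision consequences be transparent. Hiding the lobbyist's preference gives $\pi^{**}<\pi^*$ and $\rho^{**}\leq\rho^*$, and it strictly lowers welfare.
\end{prop}

The reason is that the common cutoff lies between the two cutoffs that the types would face if they were identified. The next proposition is the second half of the main result. Let
\[
\alpha_0=1-\mu_0-\frac{1-2\mu_0}{1-\tau}.
\]

\begin{prop}\label{p3}
Let the lobbyist's preference be hidden and decision consequences be transparent. If $\alpha_0\leq\alpha<1-\mu_0$, then:
\begin{enumerate}[(i)]
\item For every $\theta>0$, $\pi^{**}$ is unique and informative, with a posterior in $(\mu_0,1/2)$ after $\tilde a$, and $\rho^{**}$ is essentially uninformative.
\item The informativeness of $\pi^{**}$ and welfare both strictly decrease in $\theta$.
\end{enumerate}
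For no other $\alpha\in(0,1)$ is welfare strictly decreasing on the whole range $\theta>0$.
\end{prop}

Each bound on $\alpha$ has one role. The upper bound makes the cutoff fall with $\theta$. The lower bound keeps it above $\mu_0$, so that the fall relieves lobbyist A and never constrains lobbyist B. Li states (i) and (ii) for the open interval. The left endpoint and the converse are additions.

\section{Nontransparency of Decision Consequences}\label{C}

This section hides the decision consequence, so that reputation depends on the action but not on the state. If the low-ability politician takes $a$ with overall probability $Q$, the reputations from the two actions are
\begin{equation}\label{rep}
\tau(a)=\frac{\tau\mu_0}{\tau\mu_0+(1-\tau)Q},\qquad
\tau(b)=\frac{\tau(1-\mu_0)}{\tau(1-\mu_0)+(1-\tau)(1-Q)}.
\end{equation}
Let $\Delta^\dagger(m,\beta)$ be the difference $\tau(b)-\tau(a)$ at the value of $Q$ that Lemma \ref{l1} prescribes,
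\[
Q(m,\beta)=\mu_0\bigl[1-(1-\beta)q(m)\bigr]+(1-\mu_0)\beta p(m).
\]

\begin{lem}\label{l3}
If decision consequences are hidden, Lemma \ref{l2} holds with $\Delta^\dagger$ in place of $\Delta$, and with the threshold $1-\mu_0$ in part (iii) replaced by $1/2$.
\end{lem}

Denote the resulting cutoff by $m^\dagger(\theta,\beta)$. Write $\pi^\dagger,\rho^\dagger$ for the equilibrium experiments when the preference is known, and $\pi^\ddagger,\rho^\ddagger$ for those when it is hidden.

\begin{prop}\label{p4}
Let the lobbyist's preference be known. Revealing decision consequences gives $\pi^*<\pi^\dagger$ and $\rho^*\leq\rho^\dagger$, and it strictly lowers welfare.
\end{prop}

With a known preference, revealing consequences pulls each cutoff toward $1/2$, which makes persuasion easier. The comparison can reverse when the preference is hidden. For this, Li imposes the following condition, which by \eqref{test} says that $m^\dagger(\theta,0)>\mu_0$.

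\begin{as}\label{a1}
$2\mu_0-1<\theta\,[\tau(1-\mu_0)/(1-\tau\mu_0)-1]$.
\end{as}

\begin{prop}\label{p5}
Let the lobbyist's preference be hidden. There is $\bar\alpha>0$, depending only on $\mu_0$ and $\tau$, with the following property. If $\alpha<\bar\alpha$ and Assumption \ref{a1} holds, revealing decision consequences gives $\pi^{**}>\pi^\ddagger$ and $\rho^{**}=\rho^\ddagger$, and it strictly raises welfare.
\end{prop}

This proposition rests on the same comparison as the previous one. At $\beta=0$, revealing consequences raises the cutoff, and by continuity it still does so for small $\beta$. Under Assumption \ref{a1} both cutoffs exceed $\mu_0$, so the increase binds only on lobbyist A.

\section{Discussion}\label{D}

\noindent\textbf{Comparison with the Original Proof.} Li's proof of the main result studies four functions, which he calls $F$, $L$, $G$, and $B$. All four are restrictions of $2m-1-\theta\Delta(m,\beta)$. The first two have $\beta=1$ and $\beta=0$. The last two have $\beta=\alpha$ and lie on opposite sides of $m=\mu_0$. His functions $H$, $K$, and $J$ are restrictions of the same expression with $\Delta^\dagger$.

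The truncations in \eqref{pq} are what join these pieces. An experiment stops responding to the cutoff once it becomes uninformative, so an equation for the experiment may have no admissible solution, and corner cases need their own analysis. The equation for the cutoff always has a solution. Likewise, the absence of randomization is a by-product of Lemma \ref{l1} and not a prerequisite. Facing lobbyist A, the politician surely takes $a$ after any recommendation that is sent in state $A$, and any other recommendation reveals $B$.\bigskip

\noindent\textbf{Nonlinear Reputational Payoffs.} Li remarks that linearity in reputation is inessential. For Lemma \ref{l2} this is immediate from the proof, which uses only that $R$ is positive, continuous, and strictly increasing. Suppose reputation $r$ pays $\theta f(r)$, with $f$ continuous, strictly increasing, and normalized by $f(0)=0$. Then the lemma holds with $f\circ R$ in place of $R$. In particular, the threshold $1-\mu_0$ does not depend on $f$.

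\section{Conclusion}\label{E}

In Li's model, the opposite effects of reputation under known and hidden preferences come from a single comparative static. With transparent consequences, a stronger reputation concern raises the politician's cutoff if the public's probability of lobbyist A exceeds $1-\mu_0$, and lowers it if that probability is smaller. Information provision improves when the movement is against the lobbyist who supplies the information.

The argument uses the assumptions that the politician knows her ability and that the public sees her action but not the recommendation. Li's online appendices relax these assumptions, and I have not treated those extensions.

\appendix

\section{Proofs}\label{App}

The main result needs only Sections \ref{A1}, \ref{A2}, \ref{A3}, and \ref{A5}.

\subsection{Proof of Lemma \ref{l1}}\label{A1}

(i) Given an experiment $\sigma$, let $g(s)$ be the probability that the low-ability politician takes $a$ after $s$, and put
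\[
x=\sum_s g(s)\sigma(s|A),\qquad y=\sum_s g(s)\sigma(s|B).
\]
The high-ability politician ignores $\sigma$, so lobbyist A maximizes $\mu_0x+(1-\mu_0)y$. If $g(s)>0$, then $\sigma(s|A)\geq\ell(m)\sigma(s|B)$. Summing gives $1\geq x\geq\ell(m)y$, and so $y\leq p(m)$.

For any $y'\in[0,p(m))$, the lobbyist can send $\tilde a$ surely in $A$ and with probability $y'$ in $B$. The posteriors are then strictly above $m$ and equal to $0$, so he obtains $(x,y)=(1,y')$ however ties are broken. Hence every optimal experiment has $(x,y)=(1,p(m))$.

If $m\geq\mu_0$, this means $x=\ell(m)y$, so every recommendation that is sent and has $g(s)>0$ induces exactly the posterior $m$. The others are never sent in $A$, because $x=1$, so they induce $0$. The experiment is therefore $\pi_m$. If $m<\mu_0$, then $x=y=1$, which an uninformative experiment also achieves.

(ii) The argument did not use $\mu_0<1/2$, so it applies with $(a,A)$ and $(b,B)$ exchanged. The exchange turns $\ell$ into $1/\ell$, and hence $p$ into $q$.

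(iii) Under $\pi_m$ the posterior is at least $m$ after $\tilde a$, and is $0$ after $\tilde b$. The politician obeys, and the bound $(1,p(m))$ is attained. The case of $\rho_m$ is symmetric.\qed

\subsection{Proof of Lemma \ref{l2}}\label{A2}

(i) In an equilibrium, let $r_a,r_b\geq0$ be the reputations from correctly taking $a$ and $b$. They do not respond to the experiment actually chosen, which the public does not see. At posterior $\mu$, the politician's gain from $a$ over $b$ is
\[
\mu(1+\theta r_a)-(1-\mu)(1+\theta r_b).
\]
This is strictly increasing in $\mu$, negative at $0$, and positive at $1$. So she uses the cutoff $m\in(0,1)$ given by $2m-1=\theta[(1-m)r_b-mr_a]$. By Lemma \ref{l1}, the experiments are $\pi_m$ and $\rho_m$, and Bayes' rule gives $r_a=R((1-\beta)q(m))$ and $r_b=R(\beta p(m))$. Thus $m$ solves \eqref{cut}.

Conversely, let $m\in(0,1)$ solve \eqref{cut}. These values of $r_a$ and $r_b$ make the cutoff $m$ optimal. They also make the correct action optimal for the high-ability politician, whose posterior is $0$ or $1$. Let ties follow the recommendation. By Lemma \ref{l1}, $\pi_m$ and $\rho_m$ are optimal and generate $r_a$ and $r_b$, so we have an equilibrium.

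Finally, $\Delta$ is continuous and nonincreasing in $m$, because $p$ is nonincreasing, $q$ is nondecreasing, and $R$ is positive and increasing. Also $\Delta(0,\beta)\geq0\geq\Delta(1,\beta)$. Hence $\theta\Delta(z,\beta)-(2z-1)$ is continuous and strictly decreasing in $z$, positive at $0$, and negative at $1$. It has a unique zero, and \eqref{test} follows.

(ii) For $z\in(0,1)$, $\Delta(z,\beta)$ strictly increases in $\beta$. Apply \eqref{test} for the larger $\beta$, with $z$ equal to the cutoff for the smaller one.

(iii) By \eqref{test}, $m(\theta,\beta)-1/2$ has the sign of
\[
2\Delta(\tfrac12,\beta)=R\Bigl(\frac{\beta\mu_0}{1-\mu_0}\Bigr)-R(1-\beta),
\]
which is the sign of $\beta-(1-\mu_0)$. If $\theta'>\theta$ and $z=m(\theta,\beta)$, then \eqref{cut} gives
\[
\theta'\Delta(z,\beta)-(2z-1)=(\theta'/\theta-1)(2z-1).
\]
By \eqref{test} again, $m(\theta',\beta)-z$ has the sign of $z-1/2$.\qed

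\subsection{Proof of Proposition \ref{p1}}\label{A3}

By Lemma \ref{l2}, $\pi^*=\pi_{m(\theta,1)}$ and $\rho^*=\rho_{m(\theta,0)}$. The cutoff $m(\theta,1)$ exceeds $1/2>\mu_0$ and strictly increases in $\theta$, while $m(\theta,0)$ strictly decreases in $\theta$. Since $\Delta(\mu_0,0)=(1-\mu_0)\tau-\mu_0$, \eqref{test} shows that $m(\theta,0)<\mu_0$ exactly under the condition in (ii). All three claims now follow from \eqref{order}.\qed

\subsection{Proof of Proposition \ref{p2}}\label{A4}

By Lemma \ref{l2}, $m(\theta,0)<m(\theta,\alpha)<m(\theta,1)$ and $m(\theta,1)>\mu_0$. Hiding the preference thus strictly raises $p$ for lobbyist A and weakly raises $q$ for lobbyist B. Apply \eqref{order}.\qed

\subsection{Proof of Proposition \ref{p3}}\label{A5}

Clearing denominators in \eqref{prior} shows that $\Delta(\mu_0,\alpha)$ has the sign of
\[
(1-\mu_0)[\tau+(1-\tau)\alpha]-\mu_0[1-(1-\tau)\alpha]=(1-\tau)(\alpha-\alpha_0).
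\]
If $\alpha\geq\alpha_0$, then $\theta\Delta(\mu_0,\alpha)\geq0>2\mu_0-1$, so $m(\theta,\alpha)>\mu_0$ by \eqref{test}. If also $\alpha<1-\mu_0$, the cutoff is below $1/2$ and strictly decreases in $\theta$, by Lemma \ref{l2}(iii). So $q=1$ throughout, $p$ strictly increases in $\theta$, and \eqref{order} gives (i) and (ii).

For the converse, if $\alpha\geq1-\mu_0$, the cutoff is at least $1/2$ and is nondecreasing in $\theta$, so welfare is nondecreasing. If $\alpha<\alpha_0$, the cutoff strictly decreases in $\theta$, and by \eqref{test} it is below $\mu_0$ for large $\theta$. From then on $p=1$ and $q$ strictly decreases, so welfare rises.\qed

\subsection{Proof of Lemma \ref{l3}}\label{A6}

By \eqref{rep}, $\tau(b)-\tau(a)$ is continuous and strictly increasing in $Q$, and it vanishes at $Q=\mu_0$. The politician's gain from $a$ at posterior $\mu$ is $2\mu-1-\theta[\tau(b)-\tau(a)]$, so she uses the cutoff $m$ with $2m-1=\theta[\tau(b)-\tau(a)]$. If $m\geq1$, she never takes $a$ in $B$, where her posterior is below $1$. Then $Q\leq\mu_0$ and $m\leq1/2$, a contradiction. The case $m\leq0$ is symmetric. So $m\in(0,1)$, and Lemma \ref{l1} gives $Q=Q(m,\beta)$. Thus $m$ solves \eqref{cut} with $\Delta^\dagger$. A solution yields an equilibrium as in Section \ref{A2}, now with the reputations \eqref{rep}.

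The function $Q(m,\beta)$ is continuous, nonincreasing in $m$, and strictly increasing in $\beta$, with $Q(0,\beta)\geq\mu_0\geq Q(1,\beta)$. Hence $\Delta^\dagger$ has the continuity, monotonicity, and endpoint signs used in Section \ref{A2}. The only change is that $Q(1/2,\beta)=2\beta\mu_0$, so $\Delta^\dagger(1/2,\beta)$ has the sign of $\beta-1/2$.\qed

\subsection{Proof of Proposition \ref{p4}}\label{A7}

Let $\beta=1$ and $z\in[1/2,1)$, and consider the reputations \eqref{rep} at $Q(z,1)$. Action $b$ is always correct, so $\tau(b)=R(p(z))>\tau$. Also $Q(z,1)>\mu_0$, so $\tau(a)<\tau$. Therefore
\[
\Delta^\dagger(z,1)>R(p(z))-\tau>\tfrac12\bigl[R(p(z))-\tau\bigr]\geq(1-z)R(p(z))-z\tau=\Delta(z,1).
\]
Exchanging the two actions gives
\begin{equation}\label{zero}
\Delta^\dagger(z,0)<\Delta(z,0)\qquad\text{for }z\in(0,1/2].
\end{equation}
Apply \eqref{test} for $m^\dagger$ at $z=m(\theta,1)>1/2$ and at $z=m(\theta,0)<1/2$. This gives $m^\dagger(\theta,1)>m(\theta,1)>\mu_0$ and $m^\dagger(\theta,0)<m(\theta,0)$. The claims follow from \eqref{order}.\qed

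\subsection{Proof of Proposition \ref{p5}}\label{A8}

By \eqref{zero} and uniform continuity, there is $\bar\alpha\in(0,1-\mu_0)$ such that $\Delta^\dagger(z,\alpha)<\Delta(z,\alpha)$ for all $z\in[\mu_0,1/2]$ and $\alpha<\bar\alpha$. Neither function involves $\theta$, so neither does $\bar\alpha$.

Since $Q(\mu_0,0)=0$, the bracket in Assumption \ref{a1} is $\Delta^\dagger(\mu_0,0)$. By \eqref{test} and Section \ref{A7}, $\mu_0<m^\dagger(\theta,0)<m(\theta,0)$. Both cutoffs increase in $\beta$, so both exceed $\mu_0$ at $\beta=\alpha$. Also $m(\theta,\alpha)<1/2$, because $\alpha<1-\mu_0$. Applying \eqref{test} for $m^\dagger$ at $z=m(\theta,\alpha)$ gives
\[
\mu_0<m^\dagger(\theta,\alpha)<m(\theta,\alpha).
\]
Lobbyist B's experiment is thus uninformative in both settings, and \eqref{order} gives the remaining claims.\qed

\end{document}
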